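# Maximizing Non-monotone Submodular Functions by Multi-objective Evolutionary Algorithms: Comparisons Suffice for the Optimal Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most evolutionary algorithms (EAs) studied in theory use the objective function only to decide which of two solutions is better. Qian, Yu, Tang, Yao and Zhou proved that one such algorithm, the GSEMO-C, attains a ratio of nearly $1/3$ for maximizing a non-negative submodular function without constraints. The optimal ratio is $1/2$, but the algorithms known to attain it compute with numerical function values. We prove that comparisons suffice. For every fixed $\epsilon>0$, a multi-objective EA that only compares values finds a $(1/2-\epsilon)$-approximation in $O(n)$ expected evaluations, where $n$ is the size of the ground set. The hidden constant is $2^{O(\epsilon^{-8})}$. We also determine the ratio of the GSEMO-C itself. It reaches $1/3-\epsilon/n$ in $O(n^2\log(n/\epsilon))$ expected time, improving the known $O(\frac1\epsilon n^4\log n)$, while any constant ratio above $1/3$ can take it $n^{\Omega(n)}$ expected time.

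## 1 Introduction

Evolutionary algorithms (EAs) keep a population of solutions, vary them, and select survivors. In standard EAs such as the (1+1)-EA and the multi-objective GSEMO, selection asks only which of two objective values is larger. Such algorithms are called comparison-based, or ranking-based [7]. They behave identically on a function and on every strictly increasing transformation of it, so they apply even when solutions can be ranked but not measured.

Submodular maximization is one of the few broad problem classes on which EAs have proven guarantees. Friedrich and Neumann [12] treated monotone and symmetric functions under matroid constraints. Qian et al. [17] then considered arbitrary non-negative submodular functions without constraints. Their Theorem 1 states that the GSEMO-C, which also evaluates the complement of each offspring, reaches the ratio $1/3-\epsilon/n$ in $O(\frac1\epsilon n^4\log n)$ expected time. Friedrich et al. [11] obtained the same ratio for a (1+1)-EA with heavy-tailed mutation, in $O(\frac1\epsilon n^3\log\frac n\epsilon+n^\beta)$ expected time for a parameter $\beta>1$. Both results rest on the local search analysis of Feige, Mirrokni and Vondrák [10]. We know of no better ratio for an EA.

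Algorithms that use numerical values do better. Smooth local search [10] and recursive local search [5] approach $2/5$, and simulated annealing gives $0.41$ [16]. The double greedy algorithm gives $1/2$ [3], and it has deterministic [2] and parallel [4, 8, 9] descendants. No larger constant is possible with polynomially many evaluations [10]. Double greedy includes an element with probability $a/(a+b)$, where $a$ and $b$ are differences of function values, and comparisons do not determine this number.

This paper shows that the ratio $1/2$ can nevertheless be approached with the same kind of information that the GSEMO-C uses. Our algorithm, the blockwise evolutionary multi-objective optimizer (BEMO), splits the ground set into random blocks and solves a bi-objective problem on each. The results are the following.

- With reference-point selection inside the blocks, the BEMO reaches the ratio $1/2-\epsilon$ on every non-negative submodular function in $2^{O(\epsilon^{-8})}n$ expected time (**Theorem 1**). In particular, it reaches $1/2-o(1)$ in $n^{1+o(1)}$ expected time.
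- With the ordinary GSEMO inside the blocks, it reaches the same ratio in $nW^{O(\epsilon^{-4})}$ expected time on functions with at most $W$ distinct values (**Theorem 2**).
- The unchanged GSEMO-C reaches $1/3-\epsilon/n$ in $O(n^2\log(n/\epsilon))$ expected time (**Theorem 3**). For any constant ratio above $1/3$, its worst-case expected time is $n^{\Omega(n)}$ (**Theorem 4**). A change of algorithm is therefore necessary.

To our knowledge, Theorem 1 gives the first comparison-based algorithm of any kind that approaches $1/2$ in polynomial time. Its dependence on $\epsilon$ is far too large for practical use, and double greedy remains preferable when numerical values are available.

Several ingredients come from earlier work. The potential function and the probability $a/(a+b)$ are those of double greedy [3]. Its parallel versions [4, 9] introduced a warm-up phase and charged interactions between elements to a decrease of marginal values. Random blocks are common in cooperative coevolution [18]. Our selection procedure draws on Birgé's geometric grouping of a monotone sequence [1], and on trimming as used for the knapsack problem [13] and for Pareto archives [14]. Here the trimming has to be done without a numerical grid, and its output has to stand in for the unknown probabilities.

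Sections 2 and 3 describe the problem and the algorithms. Section 4 analyzes the BEMO, Section 5 analyzes the GSEMO-C, and Section 6 concludes.

## 2 Problem Class

Let $V$ be a set of $n\ge2$ elements. We identify subsets of $V$ with bit strings, write $\triangle$ for symmetric difference, and put $z^+=\max\{z,0\}$. For $f:2^V\to\mathbb R$, let
$$\partial_v(S)=f(S\cup\{v\})-f(S\setminus\{v\}).$$
This quantity does not depend on whether $v\in S$. The function $f$ is submodular if
$$\partial_v(S)\ge\partial_v(S')\qquad\text{for all }v\in V\text{ and }S\subseteq S'. \tag{1}$$

**Definition 1 (Unconstrained Submodular Maximization).** Given a non-negative submodular function $f$, not necessarily monotone, find $S\subseteq V$ maximizing $f(S)$.

We fix an optimal set $O$ and assume $\mathrm{OPT}=f(O)>0$, the other case being trivial.

**Definition 2 (Comparison-based Algorithm).** An algorithm is comparison-based if all it learns about $f$ is the sign of $f(S)-f(S')$ for sets $S,S'$ that it has evaluated.

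As in [17], running time is the number of evaluations until the algorithm holds a solution of the required quality.

We use the following sampling inequality [10, Lemma 2.2]. If $g$ is submodular and $A(p)$ contains each element of $A$ independently with probability $p$, then
$$\mathbb E\,g(A(p))\ge(1-p)g(\emptyset)+p\,g(A). \tag{2}$$

## 3 Multi-objective Evolutionary Algorithms

### 3.1 The GSEMO and the GSEMO-C

A solution *weakly dominates* another if it is at least as good in both objectives. It *dominates* the other if it is also strictly better in one.

In each iteration, the GSEMO picks a uniformly random member of its population $P$ and flips each bit independently with probability $1/n$. The offspring is discarded if a member of $P$ dominates it. Otherwise it enters $P$, and the old members that it weakly dominates are removed.

The GSEMO-C [17] uses the objectives $(f(S),-|S|)$ and starts from one uniformly random set. After offering the offspring to $P$, it offers the complement of the offspring in the same way. Its population has at most $n+1$ members.

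### 3.2 The BEMO

The BEMO stores a partial solution as a pair $X\subseteq Y$. The elements of $X$ are accepted, those outside $Y$ are rejected, and the rest are undecided. For a block $R\subseteq Y\setminus X$, the decision to accept $T\subseteq R$ and reject $R\setminus T$ has two objectives:
$$\big(f(X\cup T),\ f((Y\setminus R)\cup T)\big). \tag{3}$$
They are the values obtained if all later elements are rejected and if all are accepted, respectively. A *block optimizer* receives $(X,Y,R)$ and returns a family of subsets of $R$.

For $0<\epsilon\le1/4$, set
$$m=\lceil30/\epsilon\rceil,\qquad \eta=1/m,\qquad \ell=m^2,\qquad N=m^4.$$

**Algorithm 1 (BEMO).** Repeat the following *trial* independently, keeping the best result.

1. Put each element independently into a uniformly random one of the blocks $R_1,\dots,R_N$. Set $X\gets\emptyset$ and $Y\gets V$.
2. For $t=1,\dots,N$:
   - Let $\mathcal F$ consist of $\emptyset$, $R_t$, and the sets returned by the block optimizer on $(X,Y,R_t)$.
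   - Choose $T\in\mathcal F$ uniformly at random.
   - Set $X\gets X\cup T$ and $Y\gets(Y\setminus R_t)\cup T$.
3. Evaluate the result $X=Y$.

We study two block optimizers. In the **BEMO-G**, a bound $W\ge2$ on the number of distinct values of $f$ is given. The optimizer runs the GSEMO on the bits of $R$ with objectives (3), starting from $\emptyset$. It returns the population after $\lceil enW\ln\ell\rceil$ iterations.

For general $f$, that population may be very large. The **BEMO-R** uses Algorithm 2 instead, which controls the population by comparing offspring with a chain of reference sets. The counter $r$ indicates that $v_1,\dots,v_r$ are still undecided. Ties are broken by a fixed rule.

**Algorithm 2 (Block Optimizer with Reference-point Selection).**

1. Evaluate $X$, and evaluate $X\cup\{v\}$ and $Y\setminus\{v\}$ for all $v\in R$. Let $v_1,\dots,v_p$ be the elements of $R$ with $f(X\cup\{v\})>f(X)$, in non-increasing order of $f(X\cup\{v\})$. Set $r\gets p$ and $P\gets\{\emptyset\}$.
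2. While $r>\ell^2$, perform one *generation*:
   - *Variation.* Put $s=\lfloor r/\ell^2\rfloor$ and $r'=r-\ell s$. Sort $C=\{v_{r'+1},\dots,v_r\}$ in non-decreasing order of $f(Y\setminus\{v\})$, and let $S_i$ consist of its first $is$ elements. The offspring are the sets $T\cup S_i$ with $T\in P$ and $0\le i\le\ell$.
   - *Evaluation.* Give each offspring $T$ the objectives
   $$f_1(T)=f(X\cup T),\qquad f_2(T)=f\big((Y\setminus R)\cup\{v_1,\dots,v_{r'}\}\cup T\big).$$
   - *References.* Let $U_0$ be an offspring with smallest $f_1$. For $k=1,\dots,r'$, let $U_k=U_{k-1}\cup G_k$, where $G_k=\{v_j: r'<j\le p,\ j\equiv k \pmod{r'}\}$. Evaluate each $f_1(U_k)$.
   - *Selection.* For each $k=0,\dots,r'$, keep one offspring with largest $f_2$ among those with $f_1\ge f_1(U_k)$, if there is any. The kept offspring form the new $P$. Set $r\gets r'$.
3. Return $\{T\cup S: T\in P,\ S\subseteq\{v_1,\dots,v_r\}\}$.

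Both variants are comparison-based. The numerical quantities below occur only in the analysis.

## 4 Analysis on the BEMO

**Theorem 1.** *Let $f$ be non-negative and submodular, and let $0<\epsilon\le1/4$. The BEMO-R finds a set $S$ with $f(S)\ge(1/2-\epsilon)\mathrm{OPT}$ in expected running time $2^{O(\epsilon^{-8})}n$.*

**Theorem 2.** *If in addition $f$ takes at most $W$ distinct values, the BEMO-G finds such a set in expected running time $nW^{O(\epsilon^{-4})}$.*

The proofs share one idea. Within a small random block, both objectives are nearly linear. For linear objectives, maximizing a uniformly weighted combination of them accepts each element with exactly the double greedy probability. The algorithm cannot tell which candidate belongs to which weight. However, if there are few blocks and few candidates, it makes a good sequence of choices by chance.

### 4.1 From Blocks to Complete Solutions

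Fix $X\subseteq Y$ and $R\subseteq Y\setminus X$. For $v\in V$, define
$$a_v=\partial_v(X),\qquad b_v=-\partial_v(Y),\qquad \mu_v=|a_v|+|b_v|,$$
$$d_v=\big[\partial_v(X)-\partial_v(X\cup R)\big]+\big[\partial_v(Y\setminus R)-\partial_v(Y)\big].$$
Write $a(S)=\sum_{v\in S}a_v$, and likewise for the other quantities. Put $M=\mu(R)$ and $D=d(R)$. The number $D$ measures how far the block is from linear.

By (1), $a_v+b_v\ge0$, and each bracket in $d_v$ lies in $[0,a_v+b_v]$. Changing one element at a time gives, for disjoint $S,T\subseteq R$,
$$a(S)-d(S)\le f(X\cup T\cup S)-f(X\cup T)\le a(S), \tag{4}$$
$$b(S)-d(S)\le f(Y\setminus(T\cup S))-f(Y\setminus T)\le b(S). \tag{5}$$

For $w\in[0,1]$, let $L_w(T)=(1-w)a(T)+w\,b(R\setminus T)$. This function is maximized by $T_w=\{v\in R:(1-w)a_v>wb_v\}$. The *regret* of $T$ is
$$\mathrm{reg}_w(T)=L_w(T_w)-L_w(T)=\sum_{v\in T\triangle T_w}|(1-w)a_v-wb_v|. \tag{6}$$

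**Definition 3 (Accurate Block Optimizer).** A block optimizer is accurate if, for every input and every $w\in[0,1]$, the smallest regret among the returned sets has expectation at most $7\eta^2M+2D$.

Assume in this subsection that the optimizer is accurate. A *guided trial* differs from a real trial only in how $T\in\mathcal F$ is chosen:

- In the first $\eta N$ blocks it takes $T=R_t$, and in the next $\eta N$ blocks it takes $T=\emptyset$.
- From block $t_0=2\eta N+1$ on, it draws a fresh uniform $w\in(0,1)$. Independently, it takes $T=R_t$ with probability $\eta$, takes $T=\emptyset$ with probability $\eta$, and otherwise takes a member of $\mathcal F$ minimizing $\mathrm{reg}_w$.

Put $\kappa=88\eta\le1$ and define the potential
$$\Psi=(1+\kappa)\big(f(X)+f(Y)\big)+2f(Z),\qquad\text{where } Z=(O\cup X)\cap Y.$$
The first lemma bounds its expected loss in terms of $D$ alone.

**Lemma 1.** *Consider a block $t\ge t_0$ of a guided trial. Conditional on $(X,Y,R)$, the expected change of $\Psi$ is at least $-9D/\eta$.*

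*Proof.* Let
$$\gamma(T)=a(T)+b(R\setminus T),\qquad \lambda(T)=b(T\setminus O)+a\big((R\setminus T)\cap O\big).$$
By (4) and (5), choosing $T$ changes $f(X)+f(Y)$ by at least $\gamma(T)-D$. The set $Z$ gains $T\setminus O$ and loses $(R\setminus T)\cap O$. All intermediate sets lie between $X$ and $Y$, so by (1) the value $f(Z)$ changes by at least $-\lambda(T)$. Hence $\Psi$ changes by at least $\Gamma(T)-2D$, where $\Gamma=(1+\kappa)\gamma-2\lambda$.

We first evaluate $\Gamma$ at $T_w$, element by element.

- If $a_v,b_v>0$, then $v\in T_w$ with probability $a_v/(a_v+b_v)$. Its expected contributions to $\gamma$ and $\lambda$ are $(a_v^2+b_v^2)/(a_v+b_v)$ and $a_vb_v/(a_v+b_v)$, whether or not $v\in O$.
- If $a_v\le0$, then $b_v\ge|a_v|$ and $v\notin T_w$. It contributes $b_v$ to $\gamma$ and at most $0$ to $\lambda$.
- If $a_v>0\ge b_v$, then $a_v\ge|b_v|$ and $v\in T_w$. It contributes $a_v$ to $\gamma$ and at most $0$ to $\lambda$.

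In each case the expected contribution to $\gamma$ is at least $\mu_v/2$, and at least twice the expected contribution to $\lambda$. Thus
$$\mathbb E\,\Gamma(T_w)\ge\kappa M/2=44\eta M.$$

Next we bound the distance between $T_w$ and the chosen set $T$. If $a_v,b_v>0$, then $|(1-w)a_v-wb_v|=\mu_v|w-a_v/\mu_v|$. Otherwise $a_vb_v\le0$, and this absolute value is at least $\mu_v\min\{w,1-w\}$. In both cases it is below $\eta\mu_v$ with probability at most $2\eta$. The elements for which this happens therefore have expected $\mu$-weight at most $2\eta M$.

By (6), the other elements of $T\triangle T_w$ have weight at most $\mathrm{reg}_w(T)/\eta$. The two special choices $T=R$ and $T=\emptyset$ add at most $2\eta M$ in expectation. Accuracy now gives
$$\mathbb E\,\mu(T\triangle T_w)\le2\eta M+\frac{7\eta^2M+2D}{\eta}+2\eta M=11\eta M+\frac{2D}{\eta}.$$
Changing the membership of $v$ changes $\Gamma$ by at most $(3+\kappa)\mu_v\le4\mu_v$. So $\mathbb E\,\Gamma(T)\ge-8D/\eta$. Since $2D\le D/\eta$, the lemma follows. ∎

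The second lemma shows that random blocks are nearly linear on average. A subscript $t$ refers to the state just before block $t$ is decided.

**Lemma 2.** *In a guided trial, $\sum_{t=t_0}^N\mathbb E D_t\le2\eta^2\,\mathrm{OPT}$.*

*Proof.* Put $h_{v,t}=\partial_v(X_t)-\partial_v(Y_t)\ge0$ and $H_t=\mathbb E\sum_{v\in R_t}h_{v,t}$.

Let $t_0\le t<N$. The optimizer never sees how the undecided elements are divided among later blocks. So, given the first $t-1$ blocks and the choices made in them, the block indices of the elements of $Y_t\setminus X_t$ are independent and uniform on $\{t,\dots,N\}$. It follows that $H_t=\mathbb E\sum_{v\in R_{t+1}}h_{v,t}$, and therefore
$$H_t-H_{t+1}=\mathbb E\sum_{v\in R_{t+1}}\Big(\big[\partial_v(X_t)-\partial_v(X_{t+1})\big]+\big[\partial_v(Y_{t+1})-\partial_v(Y_t)\big]\Big).$$
Both brackets are always non-negative. Independently of the partition and the past, the guided choice forces $X_{t+1}=X_t\cup R_t$ with probability $\eta$, and forces $Y_{t+1}=Y_t\setminus R_t$ with probability $\eta$. Hence
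$$H_t-H_{t+1}\ge\eta\,\mathbb E\sum_{v\in R_{t+1}}d_{v,t}=\eta\,\mathbb E D_t.$$
The equality holds because, given the past, $d_{v,t}$ depends only on the block indices of elements other than $v$, and $v$ is equally likely to lie in $R_t$ or $R_{t+1}$.

For the last block, $d_{v,N}\le2h_{v,N}$ gives $\eta\,\mathbb ED_N\le H_N$. Summing, we get $\eta\sum_{t=t_0}^N\mathbb ED_t\le H_{t_0}$.

It remains to bound $H_{t_0}$. The set $X=X_{t_0}$ contains each element independently with probability $\eta$, and $Y=Y_{t_0}$ omits each element independently with probability $\eta$. By submodularity and non-negativity,
$$\eta\sum_{v\in V}\mathbb E\,\partial_v(X)=\mathbb E\sum_{v\in X}\partial_v(X)\le\mathbb Ef(X)-f(\emptyset)\le\mathrm{OPT},$$
$$-\eta\sum_{v\in V}\mathbb E\,\partial_v(Y)=-\mathbb E\sum_{v\notin Y}\partial_v(Y)\le\mathbb Ef(Y)-f(V)\le\mathrm{OPT}.$$
Since $h_{v,t_0}$ is independent of the block index of $v$, we obtain $H_{t_0}\le2\,\mathrm{OPT}/(\eta N)=2\eta^3\,\mathrm{OPT}$. ∎

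We can now remove the guidance.

**Lemma 3.** *Suppose that the block optimizer is accurate and that $|\mathcal F|\le\Lambda$ always holds. Then a real trial ends with value at least $(1/2-\epsilon)\mathrm{OPT}$ with probability at least $\eta\Lambda^{-N}$.*

*Proof.* In a guided trial, $Z_{t_0}$ arises from $O$ by flipping each bit independently with probability $\eta$. Apply (2) first to the deletions and then to the insertions. This gives $\mathbb Ef(Z_{t_0})\ge(1-\eta)^2\mathrm{OPT}$, so $\mathbb E\Psi_{t_0}\ge(2-4\eta)\mathrm{OPT}$.

By Lemmas 1 and 2, the remaining blocks lower $\mathbb E\Psi$ by at most $18\eta\,\mathrm{OPT}$. At the end, $X=Y=Z$ and $\Psi=(4+176\eta)f(X)$. Thus
$$\mathbb Ef(X)\ge\frac{2-22\eta}{4+176\eta}\,\mathrm{OPT}\ge\frac{1-55\eta}{2}\,\mathrm{OPT}.$$
As $f(X)\le\mathrm{OPT}$ and $\epsilon\ge30\eta$, a guided trial succeeds with probability at least $\eta$.

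Describe an outcome by the partition, the successive families $\mathcal F$, and the successive choices $T$. The partition has the same distribution in both kinds of trial, and so does each family given what precedes it. Each choice has conditional probability at least $1/\Lambda$ in a real trial and at most $1$ in a guided one. Every outcome is therefore at least $\Lambda^{-N}$ times as likely in a real trial as in a guided trial. ∎

### 4.2 With Reference-point Selection

Theorem 1 relies on the next lemma. Its point is that the number of returned sets does not depend on $n$.

**Lemma 4.** *Algorithm 2 is accurate, returns at most $(\ell^2+1)2^{\ell^2}$ sets, and uses $O(\ell^2|R|+1)$ evaluations.*

*Proof.* In every generation $r/(2\ell^2)\le s\le r/\ell^2$. Hence
$$|C|\le r/\ell,\qquad r/2\le r'\le\Big(1-\frac1{2\ell}\Big)r. \tag{7}$$
We always have $|P|\le r+1$, which gives the bound on the number of returned sets. A generation uses $O(\ell r)$ evaluations, and by (7) the values of $r$ sum to at most $2\ell p$. This gives the bound on evaluations.

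For accuracy, fix $w$. Write $a_j=a_{v_j}$, so that $a_1\ge\dots\ge a_p>0$, and let $A=\sum_ja_j\le M$. Put $c_v=\max\{(1-w)a_v,wb_v\}$, so that $c(R)=L_w(T_w)$. Let $I_r=\{v_{r+1},\dots,v_p\}$. For $T\subseteq I_r$, define the score
$$\begin{aligned}\sigma_r(T)={}&(1-w)\min\big\{f(X\cup T)-f(X),\ a(I_r)-d(I_r)\big\}\\&+w\big[f\big((Y\setminus R)\cup\{v_1,\dots,v_r\}\cup T\big)-f(Y)\big].\end{aligned}$$
We follow the best score in the population.

*Initialization.* On $E=R\setminus\{v_1,\dots,v_p\}$ we have $a_v\le0\le b_v$. By (5), $\sigma_p(\emptyset)\ge c(E)-d(E)$.

*Variation.* For $r'\le r$, $C=\{v_{r'+1},\dots,v_r\}$ and $S\subseteq C$, we have
$$\sigma_{r'}(T\cup S)\ge\sigma_r(T)+(1-w)a(S)+w\,b(C\setminus S)-d(C). \tag{8}$$
Indeed, both arguments of the minimum grow by at least $a(S)-d(C)$: the first by (4), and the second because $a(C)\ge a(S)$. The last bracket grows by at least $b(C\setminus S)-d(C)$, by (5).

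In a generation, $S^*=\{v\in C:wb_v\le(1-w)a_r\}$ is a prefix of the sorted order of $C$. Let $S$ be the largest $S_i$ contained in $S^*$, so that $|S^*\setminus S|<s$. Compare each element's contribution to $(1-w)a(S)+w\,b(C\setminus S)$ with $c_v$:

- An element of $S$ contributes exactly $c_v$.
- An element of $C\setminus S^*$ falls short by at most $a_v-a_r$.
- An element of $S^*\setminus S$ falls short by $(1-w)a_v-wb_v\le a_v$, since $-b_v\le a_v$.

The total shortfall is therefore at most
$$\sum_{v\in C}(a_v-a_r)+sa_r\le|C|(a_{r'+1}-a_r)+\frac{a(C)}\ell\le\frac2\ell\sum_{j=r'+1}^{r-1}j(a_j-a_{j+1})+\frac{a(C)}\ell,$$
where we used $|C|=\ell s$ and (7). Since $\sum_{j<p}j(a_j-a_{j+1})\le A$, the shortfalls of all generations sum to at most $3A/\ell$.

*Selection.* For $j>r'$, the number $a_j$ is at most the average of $a_{j-r'+1},\dots,a_j$. These windows are disjoint for indices in one residue class modulo $r'$. Hence $a(G_k)\le A/r'$, and (4) gives
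$$f_1(U_k)-f_1(U_{k-1})\le A/r'.$$
Given an offspring $T$, take the largest $k$ with $f_1(U_k)\le f_1(T)$. It exists by the choice of $U_0$. The offspring $T'$ kept for this $k$ satisfies $f_2(T')\ge f_2(T)$ and $f_1(T')\ge f_1(U_k)$.

If $k<r'$, then $f_1(U_{k+1})>f_1(T)$, so $f_1(T')\ge f_1(T)-A/r'$. If $k=r'$, then $U_k=I_{r'}$, and by (4) the minimum in $\sigma_{r'}(T')$ equals its second argument. In both cases
$$\sigma_{r'}(T')\ge\sigma_{r'}(T)-A/r'.$$
The last value of $r'$ exceeds $\ell^2/2$. By (7), these losses sum to at most $(2A/\ell^2)\cdot2\ell=4A/\ell$.

*Completion.* Step 3 offers every subset of $\{v_1,\dots,v_r\}$, so (8) applies with $r'=0$ and no shortfall. Adding up all the steps, some returned set $T$ satisfies
$$\sigma_0(T)\ge c(R)-D-7A/\ell.$$
The upper bounds in (4) and (5) give $\sigma_0(T)\le L_w(T)$. Thus $\mathrm{reg}_w(T)\le7\eta^2M+D$. ∎

**Proof of Theorem 1.** By Lemma 4,
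$$|\mathcal F|\le(\ell^2+1)2^{\ell^2}+2\le4^{m^4},$$
and a trial uses $O(\ell^2n+N)=O(m^4n)$ evaluations. By Lemma 3, the expected number of trials until success is at most $m\,4^{m^8}$. The expected running time is therefore $O(m^54^{m^8}n)=2^{O(\epsilon^{-8})}n$. ∎

For large $n$, the choice $\epsilon=(\log n)^{-1/9}$ gives the ratio $1/2-o(1)$ in $n^{1+o(1)}$ expected time.

The constant $1/2$ is optimal. For each fixed $\delta>0$, any algorithm whose output has expected value at least $(1/2+\delta)\mathrm{OPT}$ on all instances needs exponentially many evaluations, even with numerical values [10]. Truncating a run and applying Markov's inequality extends this to expected running time.

### 4.3 With the GSEMO

Theorem 2 relies on a multiplicative drift estimate [6], applied to a weighted sum of the objectives. Weighted sums were used to analyze the GSEMO in [15].

**Lemma 5.** *Consider an iteration of the GSEMO or the GSEMO-C. Let $\varphi$ be a constant plus a non-negative linear combination of the objectives, let $S$ maximize $\varphi$ over $P$, and put $g=(\theta-\varphi(S))^+$ for some $\theta\in\mathbb R$. Suppose that*
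$$\sum_v\big(\varphi(S\triangle\{v\})-\varphi(S)\big)^+\ge g,$$
*where $v$ ranges over the bits subject to mutation. Then the expected value of $g$ after the iteration is at most $\big(1-\frac1{en|P|}\big)g$.*

*Proof.* A solution is discarded or removed only in favor of one that weakly dominates it. So the maximum of $\varphi$ over $P$ equals its maximum over all solutions generated so far, and $g$ never increases. Each set $S\triangle\{v\}$ is the offspring with probability at least $1/(en|P|)$. It then lowers $g$ by at least $\min\{g,(\varphi(S\triangle\{v\})-\varphi(S))^+\}$. By assumption, these amounts sum to at least $g$. ∎

**Proof of Theorem 2.** We show that the GSEMO is an accurate block optimizer. Fix $w$, and let
$$\varphi(T)=(1-w)\big[f(X\cup T)-f(X)\big]+w\big[f((Y\setminus R)\cup T)-f(Y)\big].$$
By (4) and (5), $L_w(T)-D\le\varphi(T)\le L_w(T)$. The same inequalities show that flipping $v\in T\triangle T_w$ changes $\varphi$ by at least $|(1-w)a_v-wb_v|-d_v$. These changes sum to at least
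$$\mathrm{reg}_w(T)-D\ge L_w(T_w)-2D-\varphi(T).$$
So Lemma 5 applies with $\theta=L_w(T_w)-2D$.

Initially $g\le\mathrm{reg}_w(\emptyset)\le M$. Members of $P$ have distinct first objectives, so $|P|\le W$. After $\lceil enW\ln\ell\rceil$ iterations we thus have $\mathbb Eg\le M/\ell$. Since $L_w\ge\varphi$, the expected smallest regret is at most $\eta^2M+2D$.

Lemma 3 now applies with $\Lambda=W+2$. A trial uses $O(NnW\log m)$ evaluations, and at most $m(W+2)^N$ trials are needed in expectation. The product is $nW^{O(\epsilon^{-4})}$. ∎

For fixed $\epsilon$, this bound is polynomial for all integer-valued functions with polynomially bounded optimum. On such functions, standard bit mutation and selection by domination are enough inside the blocks.

## 5 Analysis on the GSEMO-C

### 5.1 Below the Ratio 1/3

**Theorem 3.** *Let $f$ be non-negative and submodular, and let $0<\delta<1/3$. The GSEMO-C finds a set of value at least $(1/3-\delta)\mathrm{OPT}$ in $O(n^2\log(1/\delta))$ expected time.*

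The proof uses the inequality behind the local search guarantee of [10]. It counts all improving one-bit flips, whereas [17] waits for one particular flip.

**Proof of Theorem 3.** First wait until the initial solution has left $P$ or has been reproduced without change. While it is in $P$, the latter happens with probability at least $1/(4(n+1))$ per iteration, so the expected wait is $O(n)$. From then on, the complement of every member of $P$ has been offered to $P$. A member $S$ with largest value therefore satisfies $f(V\setminus S)\le f(S)$.

Submodularity and non-negativity give
$$f(S\cup O)+f(V\setminus S)+f(S\cap O)\ge f(O\setminus S)+f(S\cap O)\ge\mathrm{OPT}.$$
Using (1) for the flips in $O\setminus S$ and in $S\setminus O$, we obtain
$$\sum_{v\in V}\big(f(S\triangle\{v\})-f(S)\big)^+\ge f(S\cup O)+f(S\cap O)-2f(S)\ge\mathrm{OPT}-3f(S).$$
Thus Lemma 5 applies with $\varphi=f$ and $\theta=\mathrm{OPT}/3$. By Markov's inequality, the target is still unmet after $t$ further iterations with probability at most $\min\{1,\delta^{-1}e^{-t/(en(n+1))}\}$. Summing over $t$ proves the theorem. ∎

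With $\delta=\epsilon/n$, the bound is $O(n^2\log(n/\epsilon))$. This improves the expected running times in both [17] and [11].

### 5.2 Above the Ratio 1/3

**Theorem 4.** *For every fixed $\delta>0$ and infinitely many $n$, there is a weighted directed cut function on $n$ elements on which the GSEMO-C needs $n^{\Omega(n)}$ expected time to reach $(1/3+\delta)\mathrm{OPT}$.*

The instance is a perturbed blow-up of the four-vertex example on which local search attains only $1/3$ [10]. Unequal part sizes make the objective $-|S|$ favor the bad local optimum.

Fix an integer $K\ge\max\{3,3/\delta\}$ and put $\rho=3/K$. For a large integer $q$, let $V$ consist of parts $V_1,V_2,V_3,V_4$ of sizes $Kq$, $K^2q$, $K^3q$, $K^3q$. Thus $q=\Theta(n)$. With $x_i=|S\cap V_i|/|V_i|$, define
$$f(S)=x_1(1-x_2)+(1+\rho)x_2(1-x_3)+x_3(1-x_2)+x_3(1-x_4)+\rho x_1(1-x_4).$$
This is a weighted directed cut function, so it is non-negative and submodular. Also $\mathrm{OPT}\ge f(V_1\cup V_3)=3+\rho$.

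Call $S$ *regular* if $S\subseteq V_1$ or $V_1\subseteq S\subseteq V_1\cup V_2$. Its value is $(1+\rho)x_1$ in the first case and $1+\rho+\rho x_2$ in the second. Put $J=|V_1|+|V_2|$. All regular sets of size $j\le J$ have the same value $h(j)$. The function $h$ is strictly increasing, and $h(J)=1+2\rho<(1/3+\delta)\mathrm{OPT}$.

**Lemma 6.**

1. *Every non-regular set $S$ with $|S|\le J$ has $f(S)<h(|S|)$.*
2. *If $S$ is within Hamming distance $q$ of a regular set and $|S|>J$, then $f(S)\le h(J)$.*
3. *If $S$ is within Hamming distance $q$ of a regular set, then $|V\setminus S|>J$ and $f(V\setminus S)\le h(\min\{|S|,J\})$.*

*Proof.* For the first claim, let
$$u=x_1(1-x_2)+(1+\rho)x_2+\rho x_1+2x_3.$$
Then $f\le u$, with equality on regular sets. Adding an element raises $u$ by at least $3/(K^2q)$ for $V_1$, by an amount in $[3/(K^3q),\,2/(K^2q)]$ for $V_2$, by $2/(K^3q)$ for $V_3$, and by $0$ for $V_4$. Replacing an element by a missing element of an earlier part therefore strictly increases $u$. A non-empty sequence of such replacements makes $S$ regular.

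For the second claim, $S$ has at most $q$ elements in $V_3\cup V_4$. It therefore misses fewer than $q$ elements of $V_2$, so $x_2\ge1-K^{-2}$ and $(2+\rho)x_2\ge2$. The formula for $f$ is non-decreasing in $x_1$ and non-increasing in $x_4$. Hence
$$f(S)\le1+\rho+\rho x_2+x_3\big(2-(2+\rho)x_2\big)\le h(J).$$

For the third claim, $|V\setminus S|\ge n-J-q>J$. Substitution gives
$$f(V\setminus S)\le x_2(2-x_1)+2x_3+2x_4.$$
The right side is at most $2|S|/(K^2q)\le|S|/(Kq)$. If the nearby regular set lies in $V_1$, it is also at most $2/K^2$. Otherwise it is at most $1+1/K+2/K^3$. Thus
$$f(V\setminus S)\le\min\{|S|/(Kq),\,1+\rho\}\le h(\min\{|S|,J\}).\qquad∎$$

**Proof of Theorem 4.** Say that the population is in *state $j$* if it consists of one regular set of each size $0,\dots,j$. The run starts in state $0$ with probability $2^{-n}$. A mutation flips at least $i$ bits with probability at most $\binom ni n^{-i}\le1/i!$.

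In state $j<J$, call an iteration *critical* if more than $q$ bits flip or the offspring has more than $j$ elements. By Lemma 6, a non-critical iteration preserves the state: the offspring is dominated or replaces the regular set of its size, and its complement is dominated. For large $q$, an iteration is critical with probability at most
$$\frac1{q!}+\frac1{j+1}\sum_{i\ge1}\frac1{i!}\le\frac e{j+1}.$$

Let $k_j$ be the number of elements that extend a regular set of size $j$ to a regular set of size $j+1$. With probability at least $k_j/(en(j+1))$, the largest member is selected and only one such bit flips. By Lemma 6, this leads to state $j+1$. So the first critical iteration in state $j$ leads to state $j+1$ with probability at least $k_j/(e^2n)$.

Since $\prod_{j<J}k_j=|V_1|!\,|V_2|!\ge(Kq/e)^J$, the run passes through the states $0,\dots,J$ with probability at least
$$2^{-n}\Big(\frac{Kq}{e^3n}\Big)^J=2^{-O(n)}.$$
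The target value is not reached in any of these states. By Lemma 6, state $J$ can be left only when more than $q$ bits flip, which takes at least $q!$ iterations in expectation. The expected running time is therefore at least $2^{-O(n)}q!=n^{\Omega(n)}$. ∎

Theorem 4 concerns expected running time, the measure used in [17]. It does not claim that a typical run is trapped.

## 6 Conclusion

For unconstrained submodular maximization, $1/3$ is the exact threshold of the GSEMO-C in polynomial expected time. This limit does not come from selecting by comparison. Bi-objective optimization on random blocks reaches every constant ratio below the optimal $1/2$ with comparisons alone and with linearly many evaluations.

Two questions remain open. The first is whether a comparison-based algorithm can reach $1/2-\epsilon$ in time polynomial in both $n$ and $1/\epsilon$. The second is which ratio the GSEMO-C attains when it is restarted periodically.
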